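\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ini}{\operatorname{in}}

\title{Cell Decompositions of Linear Degree\\ for Semi-Algebraic Sets in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

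\begin{abstract}
Decomposing real space into cells on which given polynomials have constant
signs is a basic operation of real algebraic geometry. For polynomials of
degree $D$ in $t$ variables, the known constructions describe their cells by
polynomials of degree $D^{2^{O(t)}}$.

We prove that degree $C_tD$ suffices, where $C_t$ depends only on $t$. The input
is arbitrary, and the cells are Nash submanifolds homeomorphic to Euclidean
spaces. The decomposition is not cylindrical and does not satisfy the frontier
condition; either requirement can force degrees exponential in $t$. As a
consequence, we determine on every instance, up to the factor $C_t$, the least
degree of an output of the variant of quantifier elimination studied by Le and
Safey El Din. Our formulas have real coefficients, which can be taken algebraic
when the input is rational. We bound degrees only, not the number of cells or
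the cost of computing them.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement.}
Let $y=(y_1,\dots,y_t)$. We say that $S\subset\RR^t$ has \emph{degree at most
$D$} if it is defined by a quantifier-free formula whose polynomials lie in
$\RR[y]$ and have degree at most $D$. A \emph{cell} is a Nash submanifold of
$\RR^t$ homeomorphic to some $\RR^n$. Given a finite set of polynomials of
degree at most $D$, we want to partition $\RR^t$ into finitely many cells on
which they have constant signs, and we ask how large the degree of the cells
must be. Methods based on projection make it large even in simple cases.

\begin{example}\label{ex:curve}
The curve $y_2=y_1^D,\dots,y_t=y_{t-1}^D$ is a cell of degree at most $D$. In a
cylindrical decomposition adapted to it, with $y_1,y_t$ as the first two
coordinates, the hypersurface $y_t=y_1^{D^{t-1}}$ is a union of cells. So some
cell has degree at least $D^{t-1}$.
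\end{example}

\paragraph*{Prior works.}
Cylindrical algebraic decomposition \cite{Collins} produces cells of degree
$D^{2^{O(t)}}$, and its doubly exponential complexity cannot be avoided
\cite{DH}. The stratification of Chazelle, Edelsbrunner, Guibas and Sharir
\cite{CEGS} has far fewer cells, but its degrees are still doubly exponential.
Singly exponential bounds are known for weaker tasks. Parametrized roadmaps give
coverings of closed and bounded sets by contractible sets, and descriptions of
connected components in degree $D^{O(t^3)}$ \cite[Chap.~16]{BPR},
\cite{BPR08}. The cellular covers of Binyamini and Novikov \cite{BN} have
complexity polynomial in $D$, with an exponent depending on $t$.

This growth is the obstacle to a natural approach to quantifier elimination and
real root classification. One computes a polynomial that vanishes on the
boundary of the set to be described, and then describes the regions that it
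delimits; see the discussion in \cite[Sec.~1]{GS}. Le and Safey El Din
\cite{LS20,LS21} bypass the second step with parametric Hermite matrices. For
generic systems of equations, they describe a dense subset of the interior of a
projection by polynomials whose degree is of the same order in $D$ as that of
the discriminant. Gaillard and Safey El Din \cite{GS} extend the root
classification to inequalities, again with degree bounds for generic inputs.
These results raise the question of whether the regions delimited by a
hypersurface are ever much harder to describe than the hypersurface itself.

\paragraph*{Main results.}
In terms of degree they are not, even if we ask to cut them into cells.

\begin{theorem}\label{thm:main}
For every $t\ge1$ there is a constant $C_t$ with the following property. Let
$\mathcal P\subset\RR[y]$ be a finite set of polynomials of degree at most
$D\ge1$. Then $\RR^t$ has a finite partition into cells of degree at most $C_tD$
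on which every element of $\mathcal P$ has constant sign. If
$\mathcal P\subset\QQ[y]$, the cells can be described with real algebraic
coefficients.
\end{theorem}

The order in $D$ is optimal, since an irreducible element of $\mathcal P$ that
changes sign must divide one of the polynomials describing the cells. To our
knowledge, no bound whose exponent is independent of $t$ has appeared before.

For a semi-algebraic set $S\subset\RR^t$, let $\Delta(S)$ be the least integer
such that the boundary of the interior of $S$ is covered by the zero sets of
finitely many non-zero polynomials of degree at most $\Delta(S)$. Taking for $S$
a projection, the next statement gives the optimal degree for the elimination
problem of \cite{LS21}, instance by instance.

\begin{corollary}\label{cor:qe}
Every quantifier-free formula defining a dense subset of the interior of $S$
involves a polynomial of degree at least $\Delta(S)$. There is such a formula,
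with real coefficients, of degree at most $C_t\Delta(S)$. It can be taken to be
a disjunction of descriptions of disjoint open cells.
\end{corollary}

No regularity or genericity is assumed, and $C_t$ does not depend on the number
of quantified variables. In the same way, real root classification can always be
expressed in degree linear in that of a border polynomial.

These are existence results. We give no bound on the number of cells or of
polynomials, and the constant $C_t$ that comes out of the proof is very large. We
do not claim that the homeomorphisms with $\RR^n$ are semi-algebraic. The
closure of a cell need not be a union of cells, and
Example~\ref{ex:closure} shows that this is unavoidable.

The proof uses no projection. Near a point, we grow a polydisc, one direction at
a time, until polynomials of low degree begin to vary on it. Dimension counts
show that boundedly many derivatives control this process, so degrees are only
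multiplied by constants. They also show that nearby polydiscs of the same kind
are related by a torus action, which yields contractible sets.

Several ideas come from elsewhere. Inflating discs along curves is the mechanism
of the retractions of Hrushovski and Loeser \cite{HL}. Connected sets defined by
monomial inequalities in well-chosen polynomials appear in the work of Lucas,
Madden, Schaub and Spivakovsky \cite{LMSS}. Our counts are in the spirit of zero
estimates \cite{Phi} and of Newton--Okounkov bodies \cite{Kho,KK}.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:strategy}
describes a sequence of tests of low degree and the polydiscs that they define.
Section~\ref{sec:germs} studies the set of points that give the same answers to
these tests, and Section~\ref{sec:sheets} separates its components.
Theorem~\ref{thm:main} and Corollary~\ref{cor:qe} are proved in
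Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, the constants in $O(\cdot)$ depend only on $t$. We use
the transfer principle and Hardt's triviality theorem freely \cite{BPR}.

\paragraph{Strata.}
A \emph{stratum} of dimension $n$ is a set
$Y=\{y\in\RR^t\mid f_1=\dots=f_{t-n}=0,\ J\neq0\}$, where $f_i\in\RR[y]$ and $J$
is a maximal minor of the Jacobian matrix of $f=(f_1,\dots,f_{t-n})$. It has
\emph{type} $D$ if $\deg f_i\le D$ for all $i$. We write $V(f)$ for the complex
zero set of $f$.

\begin{lemma}\label{lem:strata}
Let $Y$ be a stratum of dimension $n$ and type $D$, and let $\deg G\le D$. The
points of $Y$ at which $G$ vanishes, but near which it does not vanish
identically on $Y$, are covered by finitely many strata of dimension less than
$n$ and type $O(D)$. So is every subset of $Y$ of degree at most $D$ and
dimension less than $n$.
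\end{lemma}

\begin{proof}
We show by induction on $p<t$ that, if $I\subset\RR[y]$ is generated in degree
at most $D$, then the real points of $V(I)$ where its local dimension is at most
$p$ are covered by finitely many strata of dimension at most $p$ and type
$O(D)$. The first assertion is the case $I=\langle f,G\rangle$.

Let $Z$ be an $\RR$-irreducible component of $V(I)$ of dimension $p$. Let
$\mathfrak a$ be the ideal sheaf on $\mathbb P^t$ obtained by homogenizing the
generators, and let $c\le t$ be its log canonical threshold at the generic point
of $Z$. At that point the multiplier ideal $\mathcal J(\mathfrak a^c)$ is radical
and proper, so it is the ideal of $Z$. By Nadel vanishing and
Castelnuovo--Mumford regularity, $\mathcal J(\mathfrak a^c)(tD)$ is globally
generated \cite[Sec.~9.4]{Laz}. Hence there are $t-p$ real polynomials of degree
at most $tD$ that vanish on $Z$ and have a Jacobian minor $J_Z$ that does not.
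They define a stratum. At a point under consideration that lies in none of these
strata, add to $I$ the $J_Z$ for all $Z$ through the point. The local dimension
becomes less than $p$, and only finitely many ideals arise. This completes the
induction.

For the second assertion, note that at each point of the subset one of its
defining polynomials plays the role of $G$.
\end{proof}

\paragraph{Hilbert functions.}
Let $Y$ be as above, with $n\ge1$, and let $X$ be a union of irreducible
components of $V(f)$ that meet $Y$. These components have dimension $n$ and are
defined over $\RR$. Let $V_k$ be the image in $\RR[X]$ of the polynomials of
degree at most $k$, and $h(k)=\dim V_k$. The bounds of Chardin \cite{Cha} and of
Chardin and Philippon \cite[Cor.~3]{CP} state that, for $k>c=(t-n)(D-1)$,
\[
\deg(X)\binom{k-c+n}{n}\le h(k)\le\deg(X)\binom{k+n}{n}.
\]
With $c_X=\deg(X)/n!$, it follows that for $k'\ge k\ge5t^2D$,
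\begin{equation}\label{eq:hilbert}
\tfrac34c_Xk^n\le h(k)\le\tfrac54c_Xk^n,\qquad h(k')\le2(k'/k)^nh(k).
\end{equation}

\begin{lemma}\label{lem:irreducible}
There is a finite union $Y'$ of strata of dimension less than $n$ and type $O(D)$
such that $(X\cap Y)\setminus Y'$ has degree $O(D)$ for every irreducible
component $X$ of $V(f)$.
\end{lemma}

\begin{proof}
Let $X\ne X'$ be components meeting $Y$. As in \cite{AV}, we compare the Hilbert
functions of $X$, $X'$ and $X\cup X'$. By \eqref{eq:hilbert} they cannot all
agree at $5t^2D$, so some polynomial of at most that degree vanishes on exactly
one of $X$ and $X'$. Apply Lemma~\ref{lem:strata} to these polynomials to get
$Y'$. On $Y\setminus Y'$, their pattern of vanishing identifies the component.
\end{proof}

For a subspace $W$ of a field, $W^M$ denotes the span of the products of $M$
elements of $W$. The next proof is the triangulation argument of \cite{MR}.

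\begin{lemma}\label{lem:sumset}
Let $W\ni1$ be a finite-dimensional $\RR$-subspace of a formally real extension
of $\RR$, and let $p$ be the transcendence degree of $\RR(W)$. Then
$\dim W^M\ge\frac1{p+1}\binom{M-1}{p}\dim W$.
\end{lemma}

\begin{proof}
Expand the elements of $W$ at a smooth real point of
$\operatorname{Spec}\RR[W]$, in local coordinates taken from $W$. Their
lexicographically least exponents form a set $A\subset\NN^p$ with $\dim W$
elements, containing $0$ and the unit vectors. Triangulate the convex hull of $A$
with vertex set $A$. There are at least $|A|/(p+1)$ maximal simplices. Each gives
$\binom{M-1}p$ sums of $M$ of its vertices in which every vertex occurs. All
these sums are distinct, and each is the least exponent of an element of $W^M$.
\end{proof}

We fix once and for all an integer $M=M(t)$ such that, for $1\le n\le t$,
\begin{equation}\label{eq:M}
\tfrac1{p+1}\tbinom{M-1}p>2M^n\quad(p=n+1,\ n+2),\qquad
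\tfrac{M+1}{n+1}\tbinom{M-1}n>2(3M)^n .
\end{equation}

\paragraph{Orders of magnitude.}
Let $E\supset\RR$ be a real closed field. For $a,b\in E[\sqrt{-1}]$ we write
$a\preceq b$ if $|a|\le C|b|$ for some real $C$, and $a\asymp b$ if
$a\preceq b\preceq a$. We write $a\prec b$ or $a=o(b)$ if $a/b$ is
infinitesimal, and $a\sim b$ if $a-b\prec b$.

Let $\EE$ be the field of real algebraic Puiseux series in a positive
infinitesimal $\eps$. Let $\cO_j$ be the union over $e\ge1$ of the rings of real
algebraic power series in $\eps^{1/e},u_1,\dots,u_j$. These series converge, so
they can be evaluated at infinitesimal values of $u$. A non-zero
$F\in\cO_j[1/\eps]$ equals $\eps^\lambda\bar F(u)$, with $\bar F\ne0$, plus terms
of higher order in $\eps$. Its \emph{norm} is $\|F\|=\eps^\lambda$ and its
\emph{initial form} is $\ini F=\eps^\lambda\bar F$. We put $\|0\|=0$. We call $F$
a \emph{unit} if $\bar F(0)\neq0$.

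\paragraph{Arcs, tests and germs.}
Until the end of Section~\ref{sec:boxes}, $X$ is one irreducible component of
$V(f)$ meeting $Y$, and $X^\circ=X\cap Y$. We number the variables so that the
minor defining $Y$ is taken with respect to $y_{n+1},\dots,y_t$. An \emph{arc} is
a point of $X^\circ$ with coordinates in $\EE$. Paths of arcs are semi-algebraic
over $\EE$.

A \emph{test} is a continuous semi-algebraic function $\varphi$ on a dense open
subset of $X^\circ$. It has degree at most $d$ if its domain and all the sets
$\{\varphi<c\}$, $\{\varphi>c\}$, $c\in\RR$, are defined in $X^\circ$ by signs of
elements of $V_d$. Its \emph{outcome} at an arc $\alpha$ in its domain is
$\lim_{\eps\to0}\varphi(\alpha)\in[-\infty,\infty]$. Two arcs that give the same
signs to $V_d$ give the same outcome to every test of degree at most $d$.

A finite list of tests and outcomes defines a \emph{germ} $\cT$: the set of arcs
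at which the tests are defined and have these outcomes. For $\eta>0$, let
$\cT_\eta\subset X^\circ$ be the set where each test is defined and is at
distance less than $\eta$ from its outcome. Here $[-\infty,\infty]$ is identified
with $[-1,1]$ by $x\mapsto x/(1+|x|)$. If a semi-algebraic condition is met in
$\cT_\eta$ for all small $\eta$, then it is met by an arc of $\cT$: take
$\eta=\eps$. We call this \emph{curve selection}.

\section{Polydiscs defined by tests}\label{sec:strategy}

\subsection{Description of the strategy}

A \emph{strategy} chooses tests one after another, each according to the previous
outcomes. Ours depends on integers $k_0\ge5t^2D$ and $m\ge1$. Starting from
$\mu_n=9t^2m$, put, for $j=n,\dots,1$,
\[
L_j=2(3\mu_j)^n,\qquad \mu_{j-1}=3tL_j\mu_j .
\]
Let $K=\mu_0k_0$, $k_j=K/\mu_j$, $k=k_{n+1}=K/m$ and $L=L_1+\dots+L_n$. Then, for
$1\le j\le n$,
\begin{equation}\label{eq:param}
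k_j=3tL_jk_{j-1},\qquad h(3K)\le L_jh(k_j),\qquad k=9t^2k_n .
\end{equation}

The strategy constructs polynomials $q_j\in V_{3k_j}$. Once $q_1,\dots,q_{j-1}$
are known, define a derivation $\zeta_j$ of $\RR[X]$ by
\[
\zeta_jH=\det\operatorname{jac}(q_1,\dots,q_{j-1},H,y_{j+1},\dots,y_n,f_1,\dots,f_{t-n}).
\]
It raises degrees by at most $3tk_{j-1}=k_j/L_j$. Put $J_j=\zeta_jy_j$, so that
$J_{j+1}=\zeta_jq_j$; we use this last formula to define $J_{n+1}$. Where
$J_j\ne0$, the functions $q_1,\dots,q_{j-1},y_j,\dots,y_n$ are local coordinates
on $X$, and $\zeta_j=J_j\,\partial/\partial y_j$.

Let $\cW_j$ be the set of words in $\zeta_1,\dots,\zeta_j$ in which each
$\zeta_i$ occurs at most $L_i$ times. Words act on $\RR[X]$ by composition, and
those of $\cW_j$ raise degrees by at most $2k_j$. The strategy also constructs
positive functions $\rho_j$. For a word $\omega$, let $\rho^\omega$ be the product
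of the $\rho_i$ over its letters, and put
\[
N_j(H)=\max_{\omega\in\cW_j}|\rho^\omega\cdot\omega H| .
\]
In particular $N_0(H)=|H|$. For $j=0,\dots,n$ we carry out the following steps,
omitting (a) and (c) when $j=0$. We stop as soon as the germ is empty.

\begin{itemize}
\item[(a)] Using the basis $B_{j-1}$ of $V_{k_j}$ found in the previous round,
define $\rho_j$ by
\begin{equation}\label{eq:rho}
\max_{Q\in B_{j-1},\ 1\le\ell\le L_j}
\rho_j^\ell\,N_{j-1}(\zeta_j^\ell Q)/N_{j-1}(Q)=1 .
\end{equation}
\item[(b)] Let $W=V_{k_{j+1}}$ and choose a basis $(H_i)$ of $W$. Test all the
functions $\rho^\omega\omega H_i/\max_lN_j(H_l)$, $\omega\in\cW_j$. The outcomes
define a non-zero linear map $W\to\RR^{\cW_j}$. Put a basis of a complement of
its kernel into $B_j$, replace $W$ by the kernel, and repeat until $W=0$.
\item[(c)] Choose $0\ne H\in V_{k_j}$ and a word $\zeta_j\omega\in\cW_j$ such that
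$\rho_j\rho^\omega\zeta_j\omega H\asymp N_j(H)$ on the germ. Put $q_j=\omega H$.
\end{itemize}

Finally, put $B=B_n$ and $N=(N_n(Q))_{Q\in B}$, and test the monomials $N^b$ for
all $b\in\ZZ^B$ with $|b|_1\le2M$. The resulting germ is called \emph{final}.

After step (b), at every arc of the germ, each non-zero
$H=\sum_{Q\in B_j}\lambda_QQ$ satisfies
\begin{equation}\label{eq:orth}
N_j(H)\asymp\max\{N_j(Q)\mid\lambda_Q\ne0\}\neq0 .
\end{equation}
Moreover the limits of $\rho^\omega\omega H/N_j(H)$ and of $N_j(H)/N_j(H')$, for
non-zero $H,H'\in V_{k_{j+1}}$, do not depend on the arc. For $j=0$, this says
that every non-zero element of $V_{k_1}$ has a constant non-zero sign on the
germ.

Each test is piecewise a signed product of boundedly many rational powers of
absolute values of elements of $V_{3K}$, with exponents of bounded height. The
pieces are determined by signs and by comparisons between two such products.
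Hence all tests have degree at most $C(t,m)k_0$. The number of tests is bounded
independently of the outcomes.

\subsection{Growing one disc}

\begin{lemma}\label{lem:disc}
Suppose that $J_j\ne0$ and put $\xi=\zeta_j/J_j$. Let $E\supset\RR$ be real
closed, and let $\alpha\in X(E)$ be a point at which no non-zero element of
$V_{k_j}$ vanishes. Then there is $r\in E_{>0}$ such that
$r^\ell\,\xi^\ell H(\alpha)\preceq H(\alpha)$ for all $H\in V_{k_j}$ and
$\ell\ge0$, with $\asymp$ for some $H\neq0$ and some $\ell\ge1$.
\end{lemma}

\begin{proof}
By Gaussian elimination, $V_{k_j}$ has a basis whose values at $\alpha$ have
pairwise different orders of magnitude. For $Q$ in this basis let
$g_Q=Q/Q(\alpha)-1$. The set $Z\subset X(E[\sqrt{-1}])$ where all $|g_Q|\le1/2$
is closed and bounded. On $Z$, every $H\in V_{k_j}$ satisfies
$H\asymp H(\alpha)$. In particular $J_j\ne0$ there.

Let $\gamma(u)$ be the integral curve of $\xi$ through $\alpha$, with
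$u=y_j-y_j(\alpha)$. It is algebraic. There is a largest disc $|u|\le r$ on which
$\gamma$ is holomorphic with values in $Z$, and $\max_Q|g_Q(\gamma(u_0))|=1/2$
for some $u_0$ with $|u_0|=r$. These facts, like Cauchy's estimates, transfer
from $\RR$ to $E$, since they concern semi-algebraic functions of bounded
complexity. Cauchy's estimates give the stated inequalities.

Suppose that $\asymp$ never holds with $\ell\ge1$. Then all Taylor coefficients of
the functions $G_Q(u)=g_Q(\gamma(u_0u))$ are infinitesimal, so $G_Q$ is
infinitesimal on every disc of real radius less than $1$. Adjoin to $E$ a
positive infinitesimal $\delta$ larger than all infinitesimals of $E$. In the real
closure, let $x\in(0,1)$ be the largest element with
$\max_Q|G_Q(1-x)|=\delta$. Then $x$ is infinitesimal.

We claim that $x\not\asymp x_0$ for every $x_0\in E$. Otherwise we may assume
$x\sim x_0$. The functions $w\mapsto G_Q(1-x_0-x_0w)$ are holomorphic and bounded
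on $|w|<1$. By the maximality of $x$, they are infinitesimal at real
$w\in(0,1)$. Their standard parts are holomorphic, hence zero. So their maximum
on $|w|\le1/2$ is an infinitesimal of $E$. This is less than $\delta$, a
contradiction.

Consequently, if $\varphi$ is a complex-valued semi-algebraic function over $E$
with $\varphi(x)\neq0$, then $\varphi(x)\sim cx^\kappa$ with $c\in E[\sqrt{-1}]$
and a unique $\kappa\in\QQ$, which we call its slope. The same estimate holds at
every positive $x'\asymp x$, because $x'$ and $x$ define the same cut in $E$. If
$\kappa\ne0$, the mean value theorem gives
$x\varphi'(x)\asymp\varphi(2x)-\varphi(x)\asymp\varphi(x)$. Thus $\varphi'$ has
slope $\kappa-1$.

Take $Q$ with $|G_Q(1-x)|=\delta$. The slope $\kappa$ of $G_Q(1-x)$ is not zero,
and it is negative by the maximality of $x$. At the point $\gamma(u_0(1-x))$, the
non-zero elements of $V_{k_j}$, among them $J_j$, have slope $0$. So the
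polynomials $\zeta_j^\ell Q$, $0\le\ell\le L_j$, have the distinct slopes
$0,\kappa-1,\kappa-2,\dots$. The $L_j+1$ spaces $(\zeta_j^\ell Q)V_{k_j}$ are
therefore in direct sum in $V_{3K}$. This contradicts \eqref{eq:param}.
\end{proof}

\subsection{Correctness of the strategy}

Put $K_j=K+k_{j+1}+\dots+k_n$, so that $K_n=K$.

\begin{proposition}\label{prop:polydisc}
Step \textup{(c)} can always be carried out. Let $\alpha$ be an arc of the germ
after round $j$, and put $R_i=N_i(q_i)(\alpha)$. Then $J_{j+1}(\alpha)\ne0$, and
the germ of a map $\Phi_j(u_1,\dots,u_j)$ into $X$ defined by $\Phi_j(0)=\alpha$
and
\[
q_i=q_i(\alpha)+R_iu_i\quad(i\le j),\qquad y_i=y_i(\alpha)\quad(j<i\le n)
\]
has components in $\cO_j[1/\eps]$. Writing $\|H\|_j=\|H\circ\Phi_j\|$, we have:
\begin{itemize}
\item[\textup{(i)}] $J_{j+1}\circ\Phi_j$ is a unit, and
$\|q_i\|_j\asymp R_i\asymp(\rho_i\zeta_iq_i)(\alpha)$ for $i\le j$;
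\item[\textup{(ii)}] for $i\le j$, the field $\rho_i(\alpha)\zeta_i$ is a
combination of $\partial/\partial u_1,\dots,\partial/\partial u_j$ with
coefficients in $\cO_j$;
\item[\textup{(iii)}] $N_j(H)(\alpha)\asymp\|H\|_j$ for $H\in V_{K_j}$;
\item[\textup{(iv)}] $\|H\|_j=\|H\|_i$ for $i\le j$ and $H\in V_{k_{i+1}}$.
\end{itemize}
\end{proposition}

\begin{proof}
The case $j=0$ is clear. Let $j\ge1$, and let $\alpha$ be an arc of the germ
after step (b) of round $j$.

\emph{Adding a direction.}
Adjoin to $\EE$ positive infinitesimals $\delta_1,\dots,\delta_{j-1}$ that are
larger than all positive powers of $\eps$ and have multiplicatively independent
orders of magnitude. Let $\alpha^*=\Phi_{j-1}(\delta)$. Up to a monomial in
$\delta$, the order of magnitude of $H(\alpha^*)$ is $\|H\|_{j-1}$. By
\eqref{eq:orth}, Lemma~\ref{lem:disc} applies at $\alpha^*$. Let $R$ be the power
of $\eps$ in the order of magnitude of $r$. Then
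\[
R^\ell\|\xi^\ell H\|_{j-1}\preceq\|H\|_{j-1}\qquad(H\in V_{k_j},\ \ell\ge0),
\]
with $\asymp$ for some $H\neq0$ and $\ell\ge1$. Define $\Psi(u_1,\dots,u_j)$ like
$\Phi_{j-1}$, but with $y_j=y_j(\alpha)+Ru_j$. Thus
\[
H\circ\Psi=\sum_{\ell\ge0}(\xi^\ell H\circ\Phi_{j-1})\,R^\ell u_j^\ell/\ell!\,.
\]
Since $J_j\circ\Phi_{j-1}$ is a unit and the coordinates lie in $V_{k_j}$, the
components of $\Psi$ lie in $\cO_j[1/\eps]$. Until the last paragraph, norms
$\|\cdot\|_j$ and initial forms refer to $\Psi$, and
$\partial=\partial/\partial u_j$. Property (iv) holds. For $0\ne H\in V_{k_j}$,
the series $\bar H$ is not divisible by $u_j$. By \eqref{eq:orth},
$\partial\bar Q\ne0$ for some $Q\in B_{j-1}$, which we fix.

For $i<j$, the field $\zeta_i$ kills $y_j,\dots,y_n$, and
$\zeta_iq_l\in V_{k_j}$ for $l<j$. So (ii) persists for $i<j$, by (iv). With
$\rho=R/\|J_j\|_j$, the field $\rho\zeta_j$ is $\partial$ times a unit of norm
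$1$.

\emph{Bounding the order of vanishing.}
Let $H\in V_{K_j}$ with $H\circ\Psi\neq0$, and let $\ell$ be the order of $\bar H$
in $u_j$. For $i\le\ell$, the initial form of $\zeta_j^iH$ has order $\ell-i$.
If $\ell\ge L_j$, the spaces $(\zeta_j^iH)V_{k_j}$, $0\le i\le L_j$, are in
direct sum in $V_{3K}$, against \eqref{eq:param}. Hence
\begin{equation}\label{eq:order}
\|H\|_j=\rho^\ell\|\zeta_j^\ell H\|_{j-1}\qquad\text{for some }\ell<L_j .
\end{equation}
Applying this to $\zeta_jQ$ and comparing with \eqref{eq:rho} gives
$\rho_j(\alpha)\asymp\rho$. This completes (ii), which in turn gives
$N_j(H)(\alpha)\preceq\|H\|_j$. The reverse inequality follows from
\eqref{eq:order} and the induction hypothesis. So (iii) holds.

\emph{Choosing $q_j$.}
Let words act on series in $u$ through the reductions at $\eps=0$ of the fields
$\rho_i(\alpha)\zeta_i$. The coefficients of these reductions are real multiples
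of series $\bar G$ with $G\in V_{k_j}$. Consider the pairs $(\omega,H)$ with
$\zeta_j\omega\in\cW_j$, $0\neq H\in V_{k_j}$ and
$\omega(\partial\bar H)(0)\ne0$. Such pairs exist, by \eqref{eq:order} for
$\zeta_jQ$, the induction hypothesis and the Leibniz rule. Take one with $\omega$
as short as possible.

The difference $\partial(\omega\bar H)-\omega(\partial\bar H)$ is a sum of terms
each having a factor $\omega'(\partial\bar G)$, where $\omega'$ is a proper
subword of $\omega$ and $G\in V_{k_j}$. These factors vanish at $0$ by
minimality. So $\partial(\omega\bar H)(0)\ne0$, which is the condition of step
(c) at $\alpha$. By step (b), the same pair satisfies it at every arc of the
germ.

For any pair satisfying this condition, $q_j=\omega H$ has
$\partial\bar q_j(0)\neq0$. Hence (i) holds, and replacing $u_j$ by
$(q_j\circ\Psi-q_j(\alpha))/R_j$ is an automorphism of $\cO_j$ fixing the origin.
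It turns $\Psi$ into $\Phi_j$ and preserves (i)--(iv).
\end{proof}

\section{Topology of the final germs}\label{sec:germs}

Fix a non-empty final germ $\cT$. Write $q=(q_1,\dots,q_n)$ and
$J=J_{n+1}\in V_k$. Each $\alpha\in\cT$ has a polydisc $\Phi_\alpha=\Phi_n$. Norms,
initial forms and units of $\RR[X]$ \emph{at $\alpha$} refer to composition with
$\Phi_\alpha$, which is injective. Put $\theta_i=q_i\,\partial/\partial q_i$. On
initial forms it acts as $\bar q_i\,\partial/\partial\bar q_i$, and
$J\theta_i$ maps $V_k$ into $V_{2k}$.

Call a tested exponent $b$ a \emph{tie} if the outcome $c_b$ of $N^b$ is neither
$0$ nor $\infty$. Let
\[
\fw=\{\chi\in\QQ^B\mid b\cdot\chi=0\text{ for every tie }b\}.
\]
For $\chi\in\fw$ and $0\ne H\in V_k$, put $\chi(H)=\chi_Q$, where $Q\in B$ is any
element with $\|Q\|=\|H\|$. This does not depend on $Q$ or on $\alpha$. Put
$\theta_\chi=\sum_i\chi(q_i)\theta_i$.

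\subsection{Two consequences of counting}

\begin{lemma}\label{lem:count}
The following hold at every $\alpha\in\cT$.
\begin{itemize}
\item[\textup{(1)}] $\theta_\chi\bar H=\chi(H)\bar H$ for $\chi\in\fw$ and
$0\ne H\in V_k$. In particular $\chi$ is additive on products that lie in $V_k$.
\item[\textup{(2)}] If $F,F'\in V_{2k}$ are non-zero, then
$(\|F\|/\|F'\|)^i\asymp N(\alpha)^b$ for some $1\le i\le M$ and $|b|_1\le2M$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z$ be a new variable and let $W$ be the span of the $Z^{\chi_Q}\ini Q$,
$Q\in B$. By \eqref{eq:orth}, $W$ has dimension $h(k)$ and contains every
$Z^{\chi(H)}\ini H$, in particular $1$. The $n$ elements $Z^{\chi(q_i)}\ini q_i$
are algebraically independent, and $\RR(W)$ has transcendence degree at most
$n+2$.

In a product of $M$ generators of $W$, the power of $\eps$ determines the power
of $Z$, because $\chi\in\fw$. Polynomials with linearly independent initial forms
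are linearly independent. Hence $\dim W^M\le h(Mk)\le2M^nh(k)$. By
Lemma~\ref{lem:sumset} and \eqref{eq:M}, the transcendence degree is exactly
$n$. The derivations $Z\,\partial/\partial Z$ and $\theta_\chi$ agree on the above
transcendence basis, hence on $W$. This proves (1).

For (2), take $\chi=0$ and choose $\dim W^M$ products $P$ of $M$ elements of $B$
with linearly independent initial forms. If (2) fails, the polynomials
$PF^iF'^{M-i}\in V_{3Mk}$, $0\le i\le M$, have different norms for different $i$.
They are then linearly independent, so $(M+1)\dim W^M\le2(3M)^nh(k)$. This
contradicts Lemma~\ref{lem:sumset} and \eqref{eq:M}.
\end{proof}

\subsection{Moving inside a germ}

Let $\alpha\in\cT$, $\chi\in\fw$ and $s\in\EE_{>0}$. We say that $(\chi,s)$ is
\emph{admissible} at $\alpha$ if the tested monomials have the same limits at
$s^\chi N(\alpha)=(s^{\chi_Q}N_Q(\alpha))_Q$ as at $N(\alpha)$. In that case, for
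non-zero $H,H'\in V_k$,
\begin{equation}\label{eq:adm}
\|H\|\prec\|H'\|\ \Longrightarrow\ s^{\chi(H)}\|H\|\prec s^{\chi(H')}\|H'\| .
\end{equation}
For $\beta\in X(\EE)$ with $J(\beta)\ne0$, let $H^{\beta,s}(u)$ be the Taylor
series of $H$ at $\beta$ in the coordinates defined by
$q_i=q_i(\beta)+s^{\chi(q_i)}R_iu_i$. Here the $R_i$ are those of $\alpha$.

\begin{lemma}\label{lem:member}
Let $(\chi,s)$ be admissible at $\alpha$. Suppose that, for all $Q\in B$, the
coefficients of order at most $L$ of
$s^{-\chi_Q}Q^{\beta,s}-Q\circ\Phi_\alpha$ are $o(N_Q(\alpha))$. Then
$\beta\in\cT$, and $N_j(H)(\beta)\sim s^{\chi(H)}N_j(H)(\alpha)$ for
$0\le j\le n$ and $0\ne H\in V_{k_{j+1}}$.
\end{lemma}

\begin{proof}
Norms are taken at $\alpha$, and series are compared up to order $L$. By
\eqref{eq:orth} and \eqref{eq:adm}, the hypothesis extends to all non-zero
$H\in V_k$:
\[
H^{\beta,s}=s^{\chi(H)}\bigl(H\circ\Phi_\alpha+o(\|H\|)\bigr).
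\]
At $\alpha$, write $\rho_i(\alpha)\zeta_i=\sum_lc_{il}\,\partial/\partial u_l$. Put
$\sigma_i=s^{\chi(q_i)-\chi(\zeta_iq_i)}\rho_i(\alpha)$. If $c_{il}\neq0$, let
$G=q_i\zeta_iq_l$ and $G'=q_l\zeta_iq_i$, which lie in $V_k$. By
Proposition~\ref{prop:polydisc}, $\|G\|/\|G'\|=\|c_{il}\|\preceq1$. At $\beta$,
the corresponding coefficient of $\sigma_i\zeta_i$ is
\[
s^{\chi(G)-\chi(G')}\bigl(c_{il}+o(\|c_{il}\|)\bigr)=c_{il}+o(1).
\]
Indeed, either $\|G\|=\|G'\|$ and the exponent is $0$, or \eqref{eq:adm}
applies. Therefore, for every $\omega\in\cW_n$,
\[
\sigma^\omega\,\omega H(\beta)
=s^{\chi(H)}\bigl((\rho^\omega\omega H)(\alpha)+o(\|H\|)\bigr).
\]
For $H\in V_{k_{j+1}}$ we have $\|H\|\asymp N_j(H)(\alpha)$. So \eqref{eq:rho} and
induction on $j$ give $\rho_j(\beta)\sim\sigma_j$ and the estimate for
$N_j(H)(\beta)$. By \eqref{eq:adm}, the tests of step (b) have the same outcomes
at $\beta$ as at $\alpha$. So do the monomial tests, by admissibility.
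\end{proof}

With $s=1$, the lemma shows that $\Phi_\alpha(u)\in\cT$ and
$N(\Phi_\alpha(u))\sim N(\alpha)$ for every infinitesimal $u\in\EE^n$. The next
result allows long moves.

\begin{lemma}\label{lem:lift}
Let $(\chi,S)$ be admissible at $\alpha$, with $S\ge1$. The path
$s\mapsto(s^{\chi(q_i)}q_i(\alpha))_i$, $1\le s\le S$, lifts through $q$ to a path
$\beta(s)$ in $\cT$ with $\beta(1)=\alpha$ and $N(\beta(s))\sim s^\chi N(\alpha)$.
\end{lemma}

\begin{proof}
Monomials are monotone in $s$, so $(\chi,s)$ is admissible for all $s\in[1,S]$.
For the same reason there is a rational $\nu>0$ such that every tested monomial
with outcome $0$ is at most $\eps^{3M\nu}$ at $s^\chi N(\alpha)$, for all these
$s$.

The lift exists near $s=1$. Let $g(s)$ be the vector of the coefficients of order
at most $L$ of the series
\[
\bigl(s^{-\chi_Q}Q^{\beta(s),s}-Q\circ\Phi_\alpha\bigr)/N_Q(\alpha),\qquad Q\in B .
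\]
Then $g(1)=0$. Let $[1,s_1)\subset[1,S]$ be maximal such that the lift exists on
it, with $J\ne0$ and $|g|<\eps^\nu$. On this interval $\beta(s)\in\cT$ by
Lemma~\ref{lem:member}, and the radii of its polydisc are
$\sim s^{\chi(q_i)}R_i$. We have
\[
s\frac{d}{ds}\bigl(s^{-\chi_Q}Q^{\beta(s),s}\bigr)
=s^{-\chi_Q}(\theta_\chi Q-\chi_QQ)^{\beta(s),s}.
\]
Apply Lemma~\ref{lem:count} at $\beta(s)$ to $F=J(\theta_\chi Q-\chi_QQ)$ and
$F'=JQ$. By (1), $\|F\|/\|F'\|$ is infinitesimal. By (2) and the choice of $\nu$,
it is then $\preceq\eps^{3\nu}$. As $J$ is a unit, we obtain
$|s\,g'(s)|\le\eps^{2\nu}$ on $[1,s_1)$.

This semi-algebraic inequality holds for all small real values of $\eps$, and we
may integrate it. It gives $|g|\le\eps^{2\nu}\log S\le\eps^\nu/2$. Furthermore
$\beta(s)$ is bounded in $\EE^t$ and $J(\beta(s))\sim s^{\chi(J)}J(\alpha)$. So
the lift extends to $s_1$, with $J\ne0$ and $|g|<\eps^\nu$. By maximality
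$s_1=S$.
\end{proof}

\begin{proposition}\label{prop:contract}
For every small $\eta>0$ there is $\eta''>0$ such that the inclusion
$\cT_{\eta''}\to\cT_\eta$ factors through a finite disjoint union of contractible
spaces. Moreover, for $\alpha,\beta\in\cT$ there is a path in $\cT$ from $\beta$
to an arc $\beta'$ with $q(\beta')=q(\alpha)$ and $N(\beta')\sim N(\alpha)$.
\end{proposition}

\begin{proof}
Let $\mathcal N=\{\tau\in\RR_{>0}^B\mid\tau^b=c_b\text{ for every tie }b\}$. It
contains the vector of leading coefficients of $N(\alpha)$. A projection with
rational linear part in logarithmic coordinates gives a semi-algebraic retraction
$\varpi:\RR^B_{>0}\to\mathcal N$, and $\varpi(N)\sim N$ on $\cT$. Choose $Q_i\in B$
with $\|Q_i\|=\|q_i\|$, and let $z^0_i$ be the limit of $q_i/N_{Q_i}$ on $\cT$.
Put
\begin{align*}
\Omega_\eta&=\{(z,\tau)\in\RR^n\times\mathcal N\mid |z-z^0|<\eta,\
\tau^b<\eta\text{ whenever }c_b=0\},\\
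\widetilde\cT_\eta&=\{(y,\tau)\in\cT_\eta\times\mathcal N\mid
|\tau_Q/N_Q(y)-1|<\eta\text{ for all }Q\in B\},
\end{align*}
and let $\Omega$ and $\widetilde\cT$ be the sets of $\EE$-points that lie in them
for every real $\eta>0$. The set $\Omega_\eta$ is convex in the coordinates
$(z,\log\tau)$. For small $\eta$ we have $J\ne0$ on $\cT_\eta$, so
\[
\pi(y,\tau)=\bigl((q_i(y)/\tau_{Q_i})_i,\ \tau\bigr)
\]
is a local homeomorphism from $\widetilde\cT_\eta$ to $\RR^n\times\mathcal N$, with
finite fibers.

Any two points $(z,\tau)$ and $(z',\tau')$ of $\Omega$ are joined by the following
moves. The ratio $\tau'/\tau$ is a product $\eps^{-\chi_0}\prod_lS_l^{\chi_l}$
with $\chi_l\in\fw$, $S_l\ge1$ and $S_l\asymp1$. We multiply $\tau$ by these
factors in turn, and each move is admissible. Then we move $z$ to $z'$ along a
segment. By Lemma~\ref{lem:lift} and the remark preceding it, this path lifts to
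$\widetilde\cT$ from every point above $(z,\tau)$. Taking the images of
$(\beta,\varpi(N(\beta)))$ and $(\alpha,\varpi(N(\alpha)))$ as endpoints proves
the second assertion.

Distinct lifts stay distinct. So all fibers of $\widetilde\cT\to\Omega$ have the
same cardinality $r$. By curve selection, if $\eta$ is small, no point of
$\Omega_\eta$ has more than $r$ preimages in $\widetilde\cT_\eta$. By curve
selection again, there is $\eta'\le\eta$ such that every point of
$\Omega_{\eta'}$ has at least $r$ preimages in $\widetilde\cT_\eta$. Thus
$\widetilde\cT_\eta\cap\pi^{-1}(\Omega_{\eta'})$ is an $r$-sheeted covering of the
contractible space $\Omega_{\eta'}$. For small $\eta''$, the map
$y\mapsto(y,\varpi(N(y)))$ sends $\cT_{\eta''}$ into this covering, and forgetting
$\tau$ gives back the inclusion.
\end{proof}

\section{Separating the sheets}\label{sec:sheets}

The covering above may have several sheets, which we must tell apart in low
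degree. Two arcs are \emph{$d$-equivalent} if every non-zero element of $V_d$ has
the same non-zero sign at both.

\begin{lemma}\label{lem:unique}
Let $\cT$ be a final germ and $\alpha\in\cT$. If all non-zero elements of
$V_{2Mk}$ are units at $\alpha$, then every $\beta\in\cT$ is joined to $\alpha$ by
a path in $\cT$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:contract} we may assume that $q(\beta)=q(\alpha)$ and
$N(\beta)\sim N(\alpha)$. We show that $\beta=\alpha$.

At $\alpha$, two elements of $V_{2Mk}$ with the same norm have proportional
initial forms, since otherwise a combination of them would not be a unit. So the
elements of $B$ have distinct norms. Comparing $J\theta_iQ$ with $JQ$ gives
$\theta_i\bar Q=a_i(Q)\bar Q$ with $a_i(Q)\in\RR$. Hence $\bar Q$ is a constant
multiple of $\prod_i|\bar q_i|^{a_i(Q)}$, and $a(Q)\in\QQ^n$ because $\bar Q$ is
algebraic. Comparing the two sides of a tie shows that $a_i\in\fw$.

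By Lemma~\ref{lem:count}(1), the equations $\theta_i\bar Q=a_i(Q)\bar Q$ also
hold at $\beta$. Moreover $Q(\beta)\sim Q(\alpha)$. Rescale the variables of
$\Phi_\beta$ so that $q\circ\Phi_\beta=q\circ\Phi_\alpha$. Then each $Q\in B$ has
the same initial form at $\alpha$ and at $\beta$.

Let $\Gamma=\{a(Q)\mid Q\in B\}$. The exponents of $\eps$ in the norms $\|Q\|$
form a vector of $\fw$. By Lemma~\ref{lem:count}(1), $a(Q)$ therefore determines
$\|Q\|$, so $|\Gamma|=h(k)$. Let $\Pi$ be the convex hull of $\Gamma$, with volume
normalized by the lattice that $\Gamma$ generates. Since $q_i\in V_{3k_n}$, the
set $\Gamma$ contains all $a\in\NN^n$ with $|a|_1\le3t^2$. So the lattice has a
fundamental domain inside $[0,1)^n\subset\frac1{3n}\Pi$. Its translates by
$\Gamma$ are disjoint, whence
\[
\operatorname{vol}\Pi\ \ge\ \bigl(1+\tfrac1{3n}\bigr)^{-n}h(k)\ >\ \tfrac12c_Xk^n .
\]
By Khovanskii's theorem \cite{Kho}, the set $p\Gamma$ of sums of $p$ elements of
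$\Gamma$ has cardinality asymptotic to $p^n\operatorname{vol}\Pi$. For each of
these sums choose a corresponding product of $p$ elements of $B$, and let
$A_p\subset V_{pk}$ be the span of these products. Their initial forms are
linearly independent. So $\dim A_p=|p\Gamma|$, and every non-zero element of $A_p$
has the same initial form at $\alpha$ and $\beta$.

Let $0\ne G\in V_d$, with $d$ arbitrary. For large $p$ we have
$2\dim A_p>h(pk+d)$, so $A_p\cap GA_p\ne0$. Thus $G$ is a quotient of two elements
of $A_p$, and it too has the same initial form at $\alpha$ and $\beta$.

Take $\delta_1,\dots,\delta_n$ as in the proof of
Proposition~\ref{prop:polydisc}. The points $\Phi_\alpha(\delta)$ and
$\Phi_\beta(\delta)$ define two embeddings of $\RR(X)$ into a real closed field.
They induce the same ordering and agree on $\RR(q)$, over which $\RR(X)$ is
algebraic. So they coincide. Hence $\Phi_\alpha=\Phi_\beta$ and $\alpha=\beta$.
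\end{proof}

\begin{proposition}\label{prop:connect}
There is $C=C(t)$ such that, for $d\ge5t^2D$, any two $Cd$-equivalent arcs are
joined by a path of $d$-equivalent arcs.
\end{proposition}

\begin{proof}
Call polynomials $P_1,\dots,P_r$ \emph{$A$-independent} at $\alpha$ if no monomial
$\prod_iP_i(\alpha)^{b_i}$ with $b\in\ZZ^r$ and $0<|b|_\infty\le A$ is $\asymp1$.
We prove by descending induction on $r\le n+1$ that there are constants $C^{(r)}$,
depending only on $t$, and integers $A_r(X,d)$ such that the conclusion holds for
$C^{(r)}d$-equivalent arcs $\alpha,\beta$, provided that some $r$ non-zero
elements of $V_d$ are $A_r(X,d)$-independent at $\alpha$. The proposition is the
case $r=0$.

Any $n+1$ elements of $V_d$ satisfy an algebraic relation whose degree is bounded
in terms of $X$ and $d$. So for $r=n+1$ the statement is vacuous, with
$C^{(n+1)}=1$ and $A_{n+1}$ large.

Let $r\le n$. Run the strategy with $k_0=d$ and $m=2MC^{(r+1)}$. Put $d'=2Mk$, so
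that $K=C^{(r+1)}d'$, and put $A=A_r(X,d)=A_{r+1}(X,d')$. If $C^{(r)}$ is large
enough, $\alpha$ and $\beta$ lie in the same final germ. If all non-zero elements
of $V_{d'}$ are units at $\alpha$, Lemma~\ref{lem:unique} concludes. Otherwise let
$P_{r+1}\in V_{d'}$ be non-zero and not a unit.

By Proposition~\ref{prop:polydisc}(ii) and (iii), $\bar H$ vanishes to order at
most $L$ at $0$ for every non-zero $H\in V_K$. The coefficient of $u^a$ in
$H\circ\Phi_\alpha$ is the value at $\alpha$ of
$\prod_iN_i(q_i)^{a_i}\cdot\partial_q^aH/a!$. For $|a|_1\le L$, the signs of these
functions and the limits of their ratios are determined by signs in degree
$O(d)$. So, if $C^{(r)}$ is large enough, the coefficients of $\bar H$ of order at
most $L$ have the same signs, zero included, at $\alpha$ and $\beta$.

Let $1/e$ divide all exponents of $\eps$ in $\Phi_\alpha$ and $\Phi_\beta$. Choose
$\nu\in\QQ_{>0}^n$ such that
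\[
L\max_i\nu_i<\min\bigl(1/e,\ (L+1)\min_i\nu_i\bigr),
\]
and such that $b\cdot\nu\notin\frac1e\ZZ$ for $b\in\ZZ^n$ with
$0<|b|_\infty\le AL$. Put $\alpha'=\Phi_\alpha(\eps^{\nu_1},\dots,\eps^{\nu_n})$,
and define $\beta'$ likewise. For $0\ne H\in V_K$, the dominant term of
$H(\alpha')$ comes from a single monomial of $\bar H$ of order at most $L$. So
$\alpha'$ and $\beta'$ are $K$-equivalent.

Non-zero elements of $V_d$ are units by Proposition~\ref{prop:polydisc}(iv).
Hence segments in the polydiscs join $\alpha$ to $\alpha'$ and $\beta$ to $\beta'$
through $d$-equivalent arcs, and $P_i(\alpha')\sim P_i(\alpha)$ for $i\le r$. The
order of $P_{r+1}(\alpha')$ lies in $a\cdot\nu+\frac1e\ZZ$ with $0<|a|_1\le L$. So
$P_1,\dots,P_{r+1}$ are $A$-independent at $\alpha'$, and the induction hypothesis
joins $\alpha'$ to $\beta'$.
\end{proof}

\begin{corollary}\label{cor:generic}
Let $U\subset X^\circ$ be defined in $X^\circ$ by signs of elements of $V_d$, with
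$d\ge5t^2D$. There is a finite set $\mathcal F\subset V_{Cd}\setminus\{0\}$ such
that two points of $U$ at which $\mathcal F$ has the same non-zero signs lie in
the same connected component of $U$.
\end{corollary}

\begin{proof}
Suppose not. By compactness, some real closed extension contains points of two
different components at which all non-zero elements of $V_{Cd}$ have the same
non-zero signs. Then $V_{Cd}$ has a basis with $Q_1\succ Q_2\succ\cdots>0$ at both
points. By transfer, each of the two components contains an arc with all $Q_i>0$
and $Q_{i+1}<\eps Q_i$. These arcs are $Cd$-equivalent, which contradicts
Proposition~\ref{prop:connect}.
\end{proof}

\section{Construction of the cells}\label{sec:proof}

\subsection{From germs to boxes}\label{sec:boxes}

\begin{proposition}\label{prop:boxes}
Let $\mathcal F\subset V_d$ be finite, with $d\ge5t^2D$. There are finitely many
disjoint open subsets of $X^\circ$, defined in $X^\circ$ by signs in degree
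$O(d)$, whose union has a complement of dimension less than $n$, and such that, on
each of them, $\mathcal F$ has constant signs and every connected component is a
cell.
\end{proposition}

\begin{proof}
Run the strategy with $k_0=d$ and $m=1$, and rescale the tests by
$x\mapsto x/(1+|x|)$. Call an open set \emph{good} if $\mathcal F$ has constant
signs on it and its components are homeomorphic to $\RR^n$. The empty set is good.

To a list of tests and outcomes $(\varphi_1,c_1),\dots,(\varphi_r,c_r)$ we attach
the \emph{boxes} $\{a_i<\varphi_i<b_i,\ 1\le i\le r\}$, where $a_i<c_i<b_i$. We
list their parameters starting from the last test:
\[
(\eta_1,\dots,\eta_{2r})=(b_r-c_r,\ c_r-a_r,\ \dots,\ b_1-c_1,\ c_1-a_1).
\]
A property holds for \emph{thin} boxes if it holds on a region
$\{0<\eta_1<\eta,\ 0<\eta_{i+1}<\eta_i^p\}$, for some $\eta>0$ and $p\ge1$. Every
semi-algebraic set of parameters either contains such a region or is disjoint from
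one.

\emph{When the strategy stops, thin boxes are good.}
If the germ is empty, they are empty by curve selection. Otherwise curve selection
shows that $\mathcal F$ has constant signs on them. By Hardt's theorem they all
have the same topological type, which we may read along the curve
$\eta_i=\sigma^{(p+1)^{i-1}}$ for large $p$ and small $\sigma$. Along this curve
the box is $\{g<\sigma\}$, for a continuous semi-algebraic function $g\ge0$ whose
sublevel sets are cofinal with the $\cT_\eta$.

The function $g$ has no zero, because some non-zero element of $V_1$ vanishes at
any given real point, so that the germ contains no constant arc. By Hardt's
theorem, $\{g<\sigma\}$ is semi-algebraically homeomorphic to
$\Sigma\times(0,\sigma)$ for small $\sigma$, and the inclusions between these sets
are homotopy equivalences. By Proposition~\ref{prop:contract}, one of these
inclusions factors through a disjoint union of contractible spaces. So each
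component $\Sigma'$ of $\Sigma$ is contractible.

The product $\Sigma'\times(0,\sigma)$ is semi-algebraically homeomorphic to a Nash
manifold. By the uniqueness of semi-algebraic triangulations \cite{SY}, $\Sigma'$
is a PL manifold without boundary. If $n\le3$, it is therefore homeomorphic to
$\RR^{n-1}$. If $n\ge4$, the manifold $\Sigma'\times\RR$ is contractible and simply
connected at infinity \cite{Sta}, hence homeomorphic to $\RR^n$ by the theorems of
Stallings \cite{Sta} for $n\ge5$ and Freedman \cite{Fre} for $n=4$.

\emph{Assembling the boxes.}
We prove the following by backward induction along the strategy. For each list
that the strategy can produce, there are finitely many disjoint open sets $U_l$,
each defined by strict inequalities on later tests, which cover $X^\circ$ up to a
set of smaller dimension and whose intersections with thin boxes of the list are
good. For the empty list this is the proposition. When the strategy stops, take
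the single set $X^\circ$.

Otherwise let $\varphi$ be the next test. For each $c\in\RR$, apply the induction
hypothesis to the list extended by $(\var\!\varphi,c)$; an impossible outcome gives
an empty germ. We get $\eta(c)$ and $p(c)$ with the following property. Whenever
\[
0<b-c<\eta(c),\qquad 0<c-a<(b-c)^{p(c)},
\]
the slab $\{a<\varphi<b\}$ is covered, up to a set of smaller dimension, by sets
$U_l$ of the required kind. Call $(a,b)$ \emph{usable} if these inequalities hold
for some $c$. This is an open condition.

Call $b$ \emph{reachable} if $b<-1$, or if some chain of consecutive usable
intervals starts below $-1$ and ends at $b$. The reachable numbers form an open
set. Suppose that its supremum $c$ is finite. Choose $b>c$ close to $c$, and then
a reachable $a<c$ sufficiently close to $c$. Then $(a,b)$ is usable, so $b$ is
reachable, a contradiction. (This is the argument of Cousin's lemma.) Hence a
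finite chain covers $[-1,1]$. By openness we can choose its endpoints so that the
corresponding level sets of $\varphi$ have dimension less than $n$. The sets
obtained from the slabs of this chain complete the induction.
\end{proof}

\subsection{Degree bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $n$ that a set $S$ of degree at most $D$, contained in a
finite union of strata of dimension at most $n$ and type $D$, has a finite
partition into cells of degree $O(D)$, each open in some stratum. The theorem is
the case $n=t$, applied to each sign condition on $\mathcal P$. For $n=0$ the set
is finite, and points have degree $1$.

Let $n\ge1$. Strata of type $D$ have degree at most $tD$, so we can split $S$ and
assume that it lies in one stratum $Y$ of dimension $n$. By Lemma~\ref{lem:strata}
and the induction hypothesis,
\begin{quote}
$(*)$ every subset of $Y$ of degree $O(D)$ and dimension less than $n$ has a
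finite partition into cells of degree $O(D)$.
\end{quote}
By Lemma~\ref{lem:irreducible} and $(*)$, we may assume that $S\subset X^\circ$
for one irreducible component $X$, with $S$ of degree $O(D)$.

Apply Proposition~\ref{prop:boxes} to the polynomials defining $S$, and keep the
open sets that are contained in $S$. Each such set $U$ has degree $O(D)$ in
$\RR^t$, since it is cut out of $S$ by signs in degree $O(D)$. The rest of $S$ is
handled by $(*)$.

The components of $U$ are cells, and it remains to bound their degree. Take
$\mathcal F$ as in Corollary~\ref{cor:generic}. Partition $U$ into the strict sign
conditions on $\mathcal F$ and a remainder of smaller dimension, and partition the
remainder into cells by $(*)$. Each of these finitely many pieces has degree
$O(D)$ and lies in a single component of $U$. So every component is a union of
pieces, and has degree $O(D)$.

Finally, let $\mathcal P\subset\QQ[y]$, and regard the coefficients of the
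polynomials defining the cells and their strata as parameters. Being a
sign-invariant partition into open subsets of these strata is a first-order
condition over $\QQ$. By Hardt's theorem, the topological types of the pieces are
constant on the members of a finite partition of the parameter space, defined over
the real algebraic numbers. So the non-empty set of suitable parameters contains
a point with real algebraic coordinates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qe}]
Suppose that a formula defines a dense subset of the interior of $S$. Near a point
where none of its non-zero polynomials vanishes, its truth value is constant. Such
a point lies either in the interior of $S$ or outside the closure of that
interior. This proves the lower bound.

For the upper bound we may assume that $\Delta(S)\ge1$. Apply
Theorem~\ref{thm:main} to the polynomials in the definition of $\Delta(S)$. The
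open cells avoid their zeros, so each is contained in the interior of $S$ or
disjoint from it. The union of those of the first kind is dense in that interior.
\end{proof}

Example~\ref{ex:curve} shows that Theorem~\ref{thm:main} fails for cylindrical
decompositions with a prescribed order of the variables. It also fails for
decompositions in which closures of cells are unions of cells, and in particular
for triangulations.

\begin{example}\label{ex:closure}
Let $t=p+3$ with $p\ge1$, and consider the set $S$ of degree at most $D+1$ given by
\[
u>0,\qquad x_1=uv^D,\qquad u^{D-1}x_{i+1}=x_i^D\quad(1\le i<p),\qquad uw=x_p .
\]
On $S$ we have $x_i=uv^{D^i}$ and $w=v^{D^p}$. So the closure of $S$ meets the
plane $u=x_1=\dots=x_p=0$ exactly in the curve $w=v^{D^p}$. If this closure is a
finite union of cells, one of them has degree at least $D^{t-3}$.
\end{example}

\end{document}
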